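# A Short Proof of the Liu–Storey Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized conjugate gradient direction of Liu and Storey is shown to be a positive multiple of $-(I+zz^T)g$, where $g$ is the gradient and $z$ is an explicit vector. Under their safeguards, the descent property and the angle bound can be read off from this form. This gives a short proof of their convergence theorem, with the same hypotheses on the line search and the parameters, for a differentiable function that is bounded below on the initial level set.

**Key Words.** Unconstrained optimization, generalized conjugate gradient methods, inexact line search, rank-one matrices, global convergence.

## 1. Introduction

Conjugate gradient methods minimize a function $f$ of $n$ variables by steps

$$x_{k+1}=x_k+a_ks_k,\qquad k=1,2,\dots, \tag{1}$$

in which the direction $s_k$ is a combination of the gradient $g_k=f'(x_k)$ and the previous direction $s_{k-1}$. To allow for inexact line search, Liu and Storey (Ref. 1) choose the combination that minimizes a quadratic model. Given numbers $t_k,u_k,v_k$, which stand for $s_{k-1}^TH_ks_{k-1}$, $g_k^TH_ks_{k-1}$, $g_k^TH_kg_k$ with $H_k$ the Hessian, they set

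$$w_k=t_kv_k-u_k^2, \tag{2}$$

$$s_k=\big[(u_kg_k^Ts_{k-1}-t_kg_k^Tg_k)\,g_k+(u_kg_k^Tg_k-v_kg_k^Ts_{k-1})\,s_{k-1}\big]/w_k. \tag{3}$$

Their main result, Theorem 2.1 of Ref. 1, gives descent and global convergence under two safeguards on $t_k,u_k,v_k$ and conditions on the line search. Its standing assumption is that $f$ is twice continuously differentiable and that the level set

$$L=\{x: f(x)\le f(x_1)\}$$

is bounded. Their proof uses this assumption only through the boundedness of $f$ on $L$. Accordingly, we assume throughout that $f$ is differentiable and that $f_*=\inf_L f$ is finite.

The difficulty in the theorem is to bound the angle between $s_k$ and $-g_k$. Liu and Storey expand $(g_k^Ts_k)^2$ and $s_k^Ts_k$, reduce their quotient to a rational function, and bound that function by a further algebraic identity. We know of no other published proof of the theorem as stated.

Related directions have since been studied by Yuan and Stoer (Ref. 2) and by Dai and Kou (Ref. 3). The latter obtain a descent estimate that reads $g_k^Ts_k\le-\|g_k\|^4/v_k$ in the present notation. Lapucci *et al.* (Ref. 4) bound the angle when the eigenvalues of the scaled $2\times2$ model matrix lie in a fixed positive interval. The Liu–Storey safeguards do not imply that hypothesis, since they allow $t_k$ to be arbitrarily large.

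In this paper, we write (3) as a steepest descent direction preconditioned by the identity plus a rank-one matrix. The angle is then an angle of a right triangle with explicit legs, and neither $(g_k^Ts_k)^2$ nor $s_k^Ts_k$ has to be expanded.

The ingredients are classical. Minimizing a quadratic separately along conjugate directions goes back to Hestenes and Stiefel (Ref. 5), and Chen and Yang (Ref. 6) use a conjugate basis for a two-dimensional model in composite optimization. Controlling the angle through a preconditioner is standard for quasi-Newton methods (Ref. 7, Section 3.2). The concluding summation is Zoutendijk's argument (Ref. 8), as in Ref. 1. The proof below uses no result from these references.

## 2. Generalized Conjugate Gradient Direction

We first explain where the rank-one form comes from. Drop the subscript $k$ and write $s=s_{k-1}$. If $t,u,v$ are obtained from a positive-definite matrix $H$, then

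$$y=vs-ug \tag{4}$$

is conjugate to $g$, and $y^THy=vw$. The minimizer of the model on the plane of $g$ and $s$ is therefore the sum of two one-dimensional Newton steps,

$$-\frac{g^Tg}{v}\,g-\frac{g^Ty}{vw}\,y=-\frac{g^Tg}{v}\Big(I+\frac{yy^T}{w\,g^Tg}\Big)g.$$

The proof checks this formula directly, so it requires neither a matrix $H$ nor the linear independence of $g$ and $s$.

**Theorem 2.1** (Liu and Storey). Let $f$ be differentiable and bounded below on $L$. Suppose that, for each $k$, we have $g_k\ne0$ and one of the following holds:

(i) $s_k$ is given by (2) and (3), where $t_k>0$, $v_k>0$, $0<r_k<\infty$, and

$$1-\frac{u_k^2}{t_kv_k}\ge\frac1{4r_k},\qquad \frac{v_k\|s_{k-1}\|^2}{t_k\|g_k\|^2}\le r_k; \tag{5}$$

(ii) $s_k=-g_k$ and $r_k=0$.

Then,

$$g_k^Ts_k<0,\qquad \frac{(g_k^Ts_k)^2}{\|s_k\|^2}\ge\frac{\|g_k\|^2}{1+r_k^2}. \tag{6}$$

Suppose also that there are numbers $p_k>0$ with

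$$f(x_{k+1})-f(x_k)\le-p_k(g_k^Ts_k)^2/\|s_k\|^2. \tag{7}$$

Then:

(a) if $\sum_{k}p_k/(1+r_k^2)=\infty$, then $\liminf_{k\to\infty}\|g_k\|=0$;

(b) if $\liminf_{k\to\infty}p_k/(1+r_k^2)>0$, then $\lim_{k\to\infty}\|g_k\|=0$.

Case (ii) is the restart, which Ref. 1 encodes in (3) by $t_k=1$, $u_k=v_k=0$, $w_k=g_k^Tg_k$.

**Proof.** In case (ii), (6) is immediate. In case (i), we use the notation of (4). The first inequality in (5) says that $w\ge tv/(4r)>0$. Since $tv=w+u^2$, formula (3) gives

$$-vw\,s_k=w(g^Tg)\,g+(g^Ty)\,y; \tag{8}$$

on each side, the coefficient of $g$ is $v(t\,g^Tg-u\,g^Ts)$ and that of $s$ is $v(v\,g^Ts-u\,g^Tg)$.

Put $e=g/\|g\|$ and $z=y/(\sqrt w\,\|g\|)$, and split $z=\xi e+h$ with $h\perp e$. Then (8) reads

$$-\frac{v}{\|g\|^3}\,s_k=(I+zz^T)e=(1+\xi^2)\,e+\xi h. \tag{9}$$

The coefficient of $e$ is positive, so $g^Ts_k<0$. As $y$ and $vs$ differ by a multiple of $g$, the vector $h$ is the projection of $vs/(\sqrt w\,\|g\|)$ onto $e^\perp$. Hence, by (5),

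$$\|h\|^2\le\frac{v^2\|s\|^2}{w\|g\|^2}=\frac{tv}{w}\cdot\frac{v\|s\|^2}{t\|g\|^2}\le4r^2. \tag{10}$$

By (9) and (10), the acute angle $\theta$ between $s_k$ and $-g$ satisfies

$$\tan\theta=\frac{|\xi|}{1+\xi^2}\,\|h\|\le\frac{\|h\|}{2}\le r. \tag{11}$$

Thus $\cos^2\theta\ge1/(1+r^2)$, which completes the proof of (6).

Finally, (7) keeps the iterates in $L$. Summing (7) and using (6), we obtain

$$\sum_{k}\frac{p_k}{1+r_k^2}\,\|g_k\|^2\le f(x_1)-f_*<\infty. \tag{12}$$

If the weights $p_k/(1+r_k^2)$ have an infinite sum, then (12) prevents $\|g_k\|$ from being eventually bounded away from zero, which is (a). If the weights are eventually bounded away from zero, then $\|g_k\|\to0$, because the terms of (12) tend to zero. This is (b). □

## 3. Algorithms

The hypotheses in case (i) were used only to obtain $v>0$, $w>0$, and (10). Theorem 2.1 therefore remains true when they are replaced by the weaker conditions $0<r_k<\infty$ and

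$$v_k>0,\qquad w_k>0,\qquad v_k^2\|s_{k-1}\|^2\le4r_k^2\,w_k\|g_k\|^2. \tag{13}$$

This leads to the following scheme, in which $r>0$ and $\epsilon>0$ are fixed.

**Algorithm B.**

Step 1. Set $k=1$.

Step 2. If $\|g_k\|^2<\epsilon$, stop.

Step 3. If $k\ge2$, choose $t_k,u_k,v_k$. If they satisfy (13) with $r_k=r$, either take $s_k$ from (3) or restart with $s_k=-g_k$. In every other case, including $k=1$, take $s_k=-g_k$.

Step 4. Find $x_{k+1}$ by a line search along $s_k$, increase $k$ by one, and return to Step 2.

Suppose that every line search satisfies (7) with $p_k=p>0$. Each step taken contributes at least $p\epsilon/(1+r^2)$ to the sum in (12), so Algorithm B stops after at most

$$(1+r^2)\,[f(x_1)-f_*]/(p\epsilon)$$

steps. The bound covers Algorithms A1 and A2 of Ref. 1, which obtain $t_k,u_k,v_k$ from the Hessian and from gradient differences, respectively, and accept (3) only when the hypotheses of case (i) hold.

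## 4. Discussion

First, we relate the two proofs. The bound (6), including its constant, is that of Liu and Storey. They reach it through their equations (30)–(33), after a separate argument for descent. Here, (9) gives both descent and the angle. In terms of their variable $q=g^Ts/g^Tg$, we have $\xi=(vq-u)/\sqrt w$, and their estimate (33) turns out to be the inequality $2|\xi|\le1+\xi^2$ used in (11).

Next, the roles of the quantities involved become visible. The line search error $g^Ts$ determines $\xi$, and (11) holds for every value of $\xi$. The safeguards serve to bound $h$, and only their product matters.

Finally, (11) cannot be improved under (13). Given $r>0$, take $g$ and $s$ orthonormal, with

$$v=1,\qquad u=1/(2r),\qquad t=1/(2r^2).$$

Then $w=1/(4r^2)$, so (13) holds. Formula (3) gives $ws_k=-tg+us$, and hence $\tan\theta=u/t=r$.

**Remark 4.1.** The same argument applies when several directions are stored. Let them be the columns of an $n\times m$ matrix $S$, and let $g\neq 0$. Take $v>0$, $u\in R^m$, and a symmetric matrix $T$ such that $W=vT-uu^T$ is positive definite. Define $s_k=\alpha g+S\beta$ by the model equations

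$$v\alpha+u^T\beta=-g^Tg,\qquad \alpha u+T\beta=-S^Tg.$$

With $Y=vS-gu^T$, elimination of $\alpha$ gives $W\beta=-Y^Tg$ and $vs_k=-(g^Tg)g+Y\beta$. On setting

$$Z=YW^{-1/2}/\|g\|,\qquad \xi=Z^Te,\qquad P=I-ee^T,$$

we obtain the analogue of (9),

$$-\frac{v}{\|g\|^3}\,s_k=(I+ZZ^T)e=(1+\|\xi\|^2)\,e+PZ\xi.$$

Since $PY=vPS$, it follows that $g^Ts_k<0$ and, in the spectral norm,

$$\tan\theta\le\frac{\|PZ\|}{2}\le\frac{v\,\|SW^{-1/2}\|}{2\|g\|}.$$

Theorem 2.1 thus extends to these directions whenever the last quantity is at most $r_k$. For $m=1$, this condition is (13).

## References

1. LIU, Y., and STOREY, C., *Efficient Generalized Conjugate Gradient Algorithms, Part 1: Theory*, Journal of Optimization Theory and Applications, Vol. 69, pp. 129–137, 1991.
2. YUAN, Y. X., and STOER, J., *A Subspace Study on Conjugate Gradient Algorithms*, Zeitschrift für Angewandte Mathematik und Mechanik, Vol. 75, pp. 69–77, 1995.
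3. DAI, Y. H., and KOU, C. X., *A Barzilai–Borwein Conjugate Gradient Method*, Science China Mathematics, Vol. 59, pp. 1511–1524, 2016.
4. LAPUCCI, M., LIUZZI, G., LUCIDI, S., PUCCI, D., and SCIANDRONE, M., *A Globally Convergent Gradient Method with Momentum*, arXiv:2403.17613, 2024.
5. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
6. CHEN, J., and YANG, X., *Preconditioned Proximal Gradient Methods with Conjugate Momentum: A Subspace Perspective*, arXiv:2603.16573, 2026.
7. NOCEDAL, J., and WRIGHT, S. J., *Numerical Optimization*, 2nd Edition, Springer, New York, 2006.
8. ZOUTENDIJK, G., *Nonlinear Programming, Computational Methods*, Integer and Nonlinear Programming, Edited by J. Abadie, North-Holland, Amsterdam, pp. 37–86, 1970.
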